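# Write-and-f-array: logarithmic steps, linear memory and many writers

Claude

*Autonomous unpublished manuscript*

## Abstract

A write-and-f-array is a shared array parameterized by an associative operator $f$. It has two atomic operations:

- *write-and-f* changes one element and returns the $f$-product of the whole array,
- *read* returns that product and changes nothing.

Obryk implemented the single-writer object with $N$ elements in $O(\log^3N)$ steps and $O(N\log N)$ memory, or in $O(\log^2N)$ steps and $O(N\log^2N)$ memory. He asked whether these bounds can be lowered, and whether concurrent writers to one element can be supported in subquadratic memory.

We answer both questions. We give a deterministic wait-free multi-writer implementation for $P$ threads with $O(\log N)$ steps per write-and-f, one step per read, and $O(N+P)$ registers. The single-writer version needs $O(N)$ registers. Each register is a CAS object holding a constant number of array values and $O(\log(N+P+M))$ further bits, where $M$ bounds the number of operations. With LL/SC objects the dependence on $M$ disappears. For addition, we prove that every deterministic wait-free multi-writer implementation needs $\Omega(N+P)$ CAS registers if they are only a constant factor wider than the values.

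As an application we obtain fetch-and-add with $O(\log P)$ steps and $O(P)$ registers, which meets the known lower bounds on both measures at once.

## 1. Introduction

A thread that updates shared data often needs to know the state that its own update produced. An update followed by a read does not provide this, because other threads may act in between. Obryk [13] introduced the write-and-f-array to perform the two atomically and without locks. His implementations trade steps against memory. This work shows that logarithmic step complexity and linear memory complexity can be attained together.

### 1.1 Concurrent Objects

There are $P$ asynchronous threads with distinct identifiers, any of which may stop forever. They communicate through atomic registers of one of two kinds.

- A *CAS register* supports `rd`, `wr` and `CAS(o,n)`. The last replaces the content by $n$ if it equals $o$, and reports whether it did so.
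- An *LL/SC register* supports `rd`, `LL` and `SC(n)`. Both `rd` and `LL` return the content. An `SC` stores $n$ if and only if no `SC` on that register has succeeded since the caller's latest `LL` on it. It reports whether it succeeded.

A *step* is one access to a register, and *memory complexity* is the number of registers. In our algorithms each thread also uses a constant number of private words.

### 1.2 Serialization and Wait-freedom

An implementation *serializes*, or is linearizable [8], if every execution has the following property. Each completed call, and some of the pending ones, can be assigned a point in its execution interval, so that performing these calls sequentially in the order of their points gives the observed results. Several calls may share a point, provided that their order is specified.

An implementation is *wait-free* if the number of steps of each call is bounded independently of the schedule. This bound is its *step complexity*.

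### 1.3 Snapshots

An atomic snapshot [1] is an array that is updated one element at a time and read as a whole. Write-and-snapshot [3] merges the update and the scan into one operation. Jayanti's f-array [11] keeps them separate, but returns only a digest of the array. The write-and-f-array makes both changes. For an associative operator $f$ on a set $\mathcal T$, its specification is:

```
var A : array[N] of 𝒯
function WRITE-AND-F(i, x)
    A[i] ← x
    return f(A[0], …, A[N−1])
function READ()
    return f(A[0], …, A[N−1])
```

The *single-writer* version forbids concurrent calls with the same $i$. The *multi-writer* version allows them.

With $N=P$ and addition as $f$, the single-writer version implements *fetch-and-add*, which adds its argument to a shared number and returns the old value. Chandra, Jayanti and Tan [4] and Ellen, Ramachandran and Woelfel [5] obtained $O(\log^2P)$ steps for counters of this kind. Ellen and Woelfel [6] reached the optimal $O(\log P)$ steps, with memory that either grows with the number of operations or is quadratic in $P$. The table lists the best bounds known to us.

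| Source | Object | Steps | Registers |
|---|---|---|---|
| Ellen and Woelfel [6] | fetch-and-add | $O(\log P)$ | $O(P^2)$ |
| Obryk [13] | single-writer array | $O(\log^3N)$ | $O(N\log N)$ |
| Obryk [13] | single-writer array | $O(\log^2N)$ | $O(N\log^2N)$ |
| This work | single-writer array | $O(\log N)$ | $O(N)$ |
| This work | multi-writer array | $O(\log N)$ | $O(N+P)$ |
| This work | fetch-and-add | $O(\log P)$ | $O(P)$ |

**Theorem 1.** *Let $f$ be associative and $N\ge2$. The $N$-element multi-writer write-and-f-array for $P$ threads has a deterministic wait-free implementation that serializes and uses $O(N+P)$ registers. Write-and-f takes $O(\log N)$ steps and read takes one step. The single-writer version needs only $O(N)$ registers. Each register holds $O(1)$ elements of $\mathcal T$ and, in addition:*

*(a) $O(\log(N+P+M))$ bits, if CAS registers are used and write-and-f is called at most $M$ times;*

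*(b) $O(\log(N+P))$ bits, with no limit on the number of calls, if LL/SC registers are used and a thread may have three outstanding LLs.*

Section 2 constructs a helper object, and Section 3 builds the array from it. Both use LL/SC registers with unbounded counters. Section 4 bounds the register sizes, and Section 5 gives lower bounds.

Several ingredients come from earlier work.

- Propagating updates through a tree by two attempts per node goes back to [2, 11].
- The handshake between a node and its parent follows the in-buffer and out-buffer of Ellen and Woelfel's aggregator [6].
- Circular histories protected by round-robin helping, and the splitting of that help into single levels, are from [13].
- Parity bits for pending requests, grouping to remove logarithmic factors, and serializing a write just before one that overwrites it are standard devices.

What is new is an object in which any thread can move a pending request's result one level forward in constant time, by a direct lookup in a bounded history. All progress is kept in shared memory. Many threads can therefore share one leaf, which gives both the linear memory bound and the multi-writer version.

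## 2. The Combiner Object

Write $xy$ for $f(x,y)$ and adjoin an identity $1$ to $\mathcal T$. A *context* is a pair $c=(l,r)$ of values. Define

$$c[x]=lxr,\qquad (l',r')\circ(l,r)=(l'l,\;rr'),\qquad \iota=(1,1).$$

The context of position $i$ in an array consists of the product of the elements before $i$ and the product of those after $i$.

A *combiner* of size $n$ has $n$ *ports*, one per array element. Port $i$ has two registers, each of which may have further fields private to its owner.

- The input register $I[i]$ is modified only by the client. It has a counter $e$, initially 0, and a value $x$, initially the initial value of element $i$.
- The output register $O[i]$ is modified only by the combiner. It has a counter $k$, initially 0, and a context $c$.

The client must obey one rule.

**(R)** The pair $(I[i].e,I[i].x)$ changes only when $O[i].k=I[i].e$, and each change increases $e$ by one.

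The step that raises $I[i].e$ to $k$ *posts the request* $(i,k)$, which asks for the new $x$ to be written to element $i$.

The combiner provides procedures RUN and READ, which any threads may call concurrently. It maintains a conceptual *log* $\sigma$: an initially empty sequence of distinct posted requests that grows by appending. The *context of a request* $(i,k)$ in $\sigma$ is the context of position $i$ after the preceding requests of $\sigma$ have been performed. In every finite execution that obeys (R), the combiner must guarantee the following.

**(C1)** Each change of $(O[i].k,O[i].c)$ increases the counter by one. If the new counter is $k$, then $(i,k)$ is already in $\sigma$ and the new $c$ is its context. We say that $(i,k)$ is *answered*.

**(C2)** When RUN$(i)$ returns, every request posted at port $i$ before the call has been answered.

**(C3)** READ takes one step and returns the product of the array after the current $\sigma$.

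From (R) and (C1) we get

$$O[i].k\le I[i].e\le O[i].k+1.\tag{1}$$

A *command on* a register is a procedure, with fixed arguments, that begins with an LL on that register and ends with an SC on it. A call is *successful* if its SC is. We write `twice A` for two consecutive calls of $A$. Every register that is modified by a command below is modified by that command only, so the following standard fact applies throughout.

**Lemma 1.** *Suppose that all SCs on a register are made by the command $A$. Then the successful calls of $A$ are disjoint in time, and the register does not change during such a call before its last step. Every execution of* `twice A` *contains an entire successful call of $A$ by some thread.*

*Proof.* The first claim follows from the semantics of SC. If both calls in `twice A` fail, then a successful SC occurs during each. The call that makes the later of these SCs performs its LL after the earlier one. ∎

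### 2.1 A tree combiner

Let $n=2^H$ with $H\ge1$, and let $\lambda$ be the least power of two with $\lambda\ge H$. The ports are the leaves of a complete binary tree. Write $\mathrm{anc}(i,h)$ for the ancestor of leaf $i$ at height $h$. A non-root node $u$ of height $h$ has a parent $\mathrm{par}(u)$, a side $\mathrm{side}(u)\in\{0,1\}$, and a history length $K_u=\lambda2^h$.

Requests travel upwards in *batches*. A node collects requests from its children and from time to time *seals* them into a batch. Its parent *absorbs* that batch whole and issues a *receipt* $(b,w)$. The receipt gives the number $b$ of the parent's batch that the requests have joined, and the context $w$ contributed by the sibling.

The registers are as follows.

- Each inner node $v$ has a register $R_v$. Its field $e$ counts the sealed batches, and $x$ is the product of the subarray of $v$ after them. For each side $d$, the field $a[d]$ counts the batches absorbed from that child, $y[d]$ is the child's product after them, and $\rho[d]$ is the latest receipt.
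- For a leaf $i$, $R_i$ means $I[i]$.
- Each non-root node $u$ has a circular history $B_u[0..K_u-1]$. Each entry holds a batch number $a$ and a receipt $\rho$.
- $O[i]$ has three further fields $(h,b,w)$, called the *cursor*. They are initially $(0,1,\iota)$.

All other counters start at 0, the fields $x$ and $y[d]$ start at the products of the initial subarrays, and the initial receipts are arbitrary.

```
function SAVE(u, j)                          ▷ command on B_u[j]
    s ← B_u[j].LL()
    r ← R_par(u).rd();  d ← side(u)
    if r.a[d] mod K_u = j then s ← (r.a[d], r.ρ[d])
    B_u[j].SC(s)

function LOOKUP(u, b)
    r ← R_par(u).rd();  d ← side(u)
    if r.a[d] = b then return r.ρ[d]
    s ← B_u[b mod K_u].rd()
    if s.a = b then return s.ρ else return none

function ADVANCE(i)                          ▷ command on O[i]
    o ← O[i].LL()
    ρ ← LOOKUP(anc(i, o.h), o.b)
    if ρ ≠ none then
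        (o.h, o.b, o.w) ← (o.h + 1, ρ.b, ρ.w ∘ o.w)
        if o.h = H then
            (o.k, o.c) ← (o.k + 1, o.w)
            (o.h, o.b, o.w) ← (0, o.k + 1, ι)
    O[i].SC(o)

function REFRESH(v)                          ▷ command on R_v
    r ← R_v.LL()
    for d ← 0, 1 do
        u ← child d of v;  s ← R_u.rd();  a ← r.a[d]
        if s.e = a + 1 then                  ▷ absorb batch a + 1 of u
            twice SAVE(u, a mod K_u)
            twice ADVANCE(leaf number (a mod 2^height(u)) below u)
            if d = 0 then w ← (1, r.y[1]) else w ← (r.y[0], 1)
            (r.a[d], r.y[d], r.ρ[d]) ← (a + 1, s.x, (r.e + 1, w))
    if v ≠ root and R_par(v).rd().a[side(v)] = r.e then
        (r.e, r.x) ← (r.e + 1, r.y[0]·r.y[1])      ▷ seal a batch
    R_v.SC(r)

function RUN(i)
    twice REFRESH(anc(i, 1))
    for h ← 1 to H − 1 do
        twice REFRESH(anc(i, h + 1))
        twice REFRESH(anc(i, h))
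        twice REFRESH(anc(i, h + 1))
    repeat H times: twice ADVANCE(i)

function READ()
    r ← R_root.rd();  return r.y[0]·r.y[1]
```

For the analysis, give every node $v$ its own log $\sigma_v$. At a leaf this is the sequence of posted requests, and the $k$-th request forms batch $k$.

At an inner node, a successful REFRESH takes effect at its SC. It appends the absorbed batches to $\sigma_v$, the left one first. If it seals, the part of $\sigma_v$ not yet in any batch then becomes the next batch. Batches may be empty, and the root never seals. The log of the combiner is $\sigma=\sigma_{\rm root}$.

For $q\in\sigma_v$, let $b_v(q)$ be one plus the number of batches that $v$ sealed before $q$ arrived. Let $w_v(q)$ be the context of $q$ with respect to $\sigma_v$ and the subarray of $v$. Abbreviate $R_{\mathrm{par}(u)}.a[\mathrm{side}(u)]$ to $a_u$.

**Lemma 2.** *The following hold at all times, for every node $u$ with parent $v$ and every port $i$.*

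*(a) $a_u\le R_u.e\le a_u+1$.*

*(b) The requests from $u$ in $\sigma_v$ are those of the first $a_u$ batches of $u$, in the same order. The product of the subarray of $u$ is $R_v.y[\mathrm{side}(u)]$ after its first $a_u$ batches, and $R_u.x$ after its first $R_u.e$ batches.*

*(c) If $\rho$ is the receipt of a batch of $u$ containing $q$, then $b_v(q)=\rho.b$ and $w_v(q)=\rho.w\circ w_u(q)$.*

*(d) For $b\ge1$, LOOKUP$(u,b)$ returns either none or the receipt already issued for batch $b$ of $u$.*

*(e) Let $O[i]$ have counter $k$ and cursor $(h,b,w)$, and let $q=(i,k+1)$. If $h=0$, then $(b,w)=(k+1,\iota)$. Otherwise $q\in\sigma_z$ and $(b,w)=(b_z(q),w_z(q))$, where $z=\mathrm{anc}(i,h)$.*

*Moreover, (C1) and (C3) hold.*

*Proof.* We use induction on the steps. By Lemma 1, a successful command works on the current content of its register. In particular, $a_u$ and $R_u.e$ change only by increments.

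The counter $a_u$ is raised only after $R_u.e=a_u+1$ has been seen. At an inner node, $R_u.e$ is raised only after $a_u=R_u.e$ has been seen. At a leaf, (R) allows a new request only when the previous one has been answered, and hence absorbed. This gives (a).

The batch being absorbed has number $a_u+1$, and $s.x$ is the product after it. Sealing stores $y[0]y[1]$, which is the product after the node's whole log. This gives (b), and (C3) follows.

When $q$ is absorbed, its predecessors in $\sigma_v$ that come from $u$ are exactly its predecessors in $\sigma_u$. Its other predecessors form the sibling's batches absorbed so far, and the sibling's product after them is the value that REFRESH puts into $w$. At this moment $v$ has sealed $r.e$ batches. This gives (c).

A positive batch number is always stored together with that batch's receipt, both in $R_v$ and in $B_u$. This gives (d).

Finally, a successful ADVANCE that moves the cursor has, by (d) and (e), found the receipt of the batch containing $q$. By (c) it computes the batch number and context of $q$ one level higher. This preserves (e). On reaching the root, it answers $q$ as (C1) requires. ∎

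It remains to show that a receipt is available whenever it is needed.

**Lemma 3.** *A call of LOOKUP$(u,b)$ that starts after batch $b$ of $u$ is absorbed, and ends before batch $b+K_u$ is absorbed, returns the receipt. Also, $a_u-K_u\le B_u[j].a\le a_u$ for every $j$ at all times.*

*Proof.* Successful calls of SAVE$(u,j)$ are disjoint and $a_u$ never decreases. Hence $B_u[j].a$ never decreases and is at most $a_u$. It is either 0 or congruent to $j$ modulo $K_u$.

The REFRESH that absorbs batch $b+1$ contains a successful SAVE$(u,b\bmod K_u)$, throughout which $a_u=b$. Therefore $B_u[b\bmod K_u].a\ge b$ whenever $a_u>b$. This implies the lower bound in the second claim. It also shows that the entry holds exactly batch $b$ while $b<a_u<b+K_u$. So LOOKUP finds the receipt in the parent's register if it sees $a_u=b$, and in the history otherwise. ∎

For $q=(i,k)$, say that the cursor *is at* $(q,h)$ if $O[i].k=k-1$ and $O[i].h=h$. It *passes* $(q,h)$ when it moves on from there.

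**Lemma 4.** *Let $u$ be a non-root node of height $h$, let $q\in\sigma_u$ be a request of port $i$, and let $b=b_u(q)$. The cursor of $i$ passes $(q,h)$ before batch $b+K_u$ of $u$ is absorbed.*

*Proof.* Suppose that the earliest violation occurs at time $t$, when batch $b+K_u$ is absorbed. Let $t_0$ be the time at which batch $b$ was absorbed. The previous request of port $i$ was answered before $q$ was posted. So between $t_0$ and $t$ the cursor is always at some $(q,j)$ with $j\le h$.

Consider a successful ADVANCE$(i)$ lying strictly between $t_0$ and $t$. Suppose that it finds the cursor at $(q,j)$, and put $z=\mathrm{anc}(i,j)$. Batch $b_z(q)$ of $z$ was absorbed by time $t_0$. The cursor stays in place until the call's SC, so by the minimality of $t$, batch $b_z(q)+K_z$ is not absorbed before that SC. By Lemma 3, the call moves the cursor.

The calls of REFRESH that absorb batches $b+1,\dots,b+K_u$ of $u$ are disjoint and start after $t_0$. Their values of $a$ are $\lambda2^h$ consecutive integers. Thus $\lambda\ge h+1$ of them execute `twice ADVANCE(i)`, and they do so before $t$. The cursor moves at least $h+1$ times and so passes $(q,h)$, a contradiction. ∎

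**Theorem 2.** *The construction is a combiner of size $n=2^H$ with $O(nH^2)$ registers, in which RUN takes $O(H)$ steps.*

*Proof.* Only (C2) and the complexities remain. Lemma 2(a) has two consequences.

- If $R_u.e\ge m$ when a successful REFRESH$(\mathrm{par}(u))$ starts, then $a_u\ge m$ when it ends.
- If $u$ is a non-root inner node and $a_u\ge m$ when a successful REFRESH$(u)$ starts, then $R_u.e\ge m+1$ when it ends.

Let $q$ be posted at port $i$ before RUN$(i)$ is called. The first line of RUN brings $q$ into the log of $\mathrm{anc}(i,1)$.

Suppose that $q\in\sigma_u$ at the start of iteration $h$, where $u=\mathrm{anc}(i,h)$, and let $b=b_u(q)$. Then $R_u.e\ge b-1$. By Lemma 1, the three lines of the iteration ensure in turn that $a_u\ge b-1$, that $R_u.e\ge b$, and that $a_u\ge b$. So $q$ reaches the parent, and after the loop $q\in\sigma$.

From then on, by Lemmas 3 and 4, each successful ADVANCE$(i)$ moves the cursor until $q$ is answered. At most $H$ moves are needed, which proves (C2).

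Every command takes $O(1)$ steps, so RUN takes $O(H)$. The histories occupy $\lambda n<2Hn$ registers at each of $H$ heights, and there are $O(n)$ other registers. ∎

### 2.2 Sharing a port

We now reduce the memory by letting several elements share a leaf. Let $D'$ be any combiner of size $n$, with registers $I'$ and $O'$. We build a combiner of size $ng$ that acts as the client of $D'$. The group of ports $G_j=\{jg,\dots,jg+g-1\}$ uses port $j$ of $D'$.

The register $I'[j]$ gets an extra bit $m[i]$ for each $i\in G_j$, initially 0. Its initial value $x$ is the product of the group's initial values. The register $O[i]$ gets an extra field $z$, which holds the value of the port's last answered request, or its initial value if there is none.

Conjunctions are evaluated from left to right. Loops and products over a group go in increasing order.

```
function GATHER(j)                           ▷ command on I'[j]
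    s ← I'[j].LL()
    if O'[j].rd().k = s.e and
       O[i].rd().k mod 2 = s.m[i] for all i ∈ G_j then
        (s.e, s.x) ← (s.e + 1, 1)
        for i ∈ G_j do
            t ← I[i].rd()
            (s.m[i], s.x) ← (t.e mod 2, s.x·t.x)
    I'[j].SC(s)

function DELIVER(i)                          ▷ command on O[i]; i ∈ G_j
    o ← O[i].LL()
    s ← I'[j].rd();  t ← O'[j].rd()
    if o.k mod 2 ≠ s.m[i] and t.k = s.e and
       O[i'].rd().k mod 2 = s.m[i'] for all i' ∈ G_j with i' < i then
        l ← product of O[i'].rd().z over i' ∈ G_j with i' < i
        r ← product of O[i'].rd().z over i' ∈ G_j with i' > i
        (o.k, o.c, o.z) ← (o.k + 1, t.c ∘ (l, r), I[i].rd().x)
    O[i].SC(o)

function RUN(i)                              ▷ i ∈ G_j
    repeat 2 times:
        twice GATHER(j)
        D'.RUN(j)
        for i' ∈ G_j do twice DELIVER(i')

function READ()
    return D'.READ()
```

Call the request $(j,e)$ of $D'$ *round $e$* of group $j$. Let $\mu_i$ be the value of $I[i].e$ read by the GATHER that posted the group's latest round, or 0 if there is none. Thus $m[i]=\mu_i\bmod2$. A round *contains* the request $(i,\mu_i)$ if it increased $\mu_i$. Port $i$ is *owed* an answer if $O[i].k<\mu_i$.

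**Lemma 5.** *At all times $O[i].k\le\mu_i\le I[i].e\le O[i].k+1$. A round is posted only when $D'$ has answered the group's previous round and no port of the group is owed. The requests of a round are answered in increasing order of ports, after $D'$ has answered the round.*

*Proof.* We use induction on the steps. The second claim is rule (R) for $D'$, so we may use (C1) for $D'$ on the execution so far. The inequalities show that port $i$ is owed exactly when $O[i].k$ and $\mu_i$ differ in parity.

During a successful GATHER, $I'[j].e$ and all the $\mu_i$ of the group are constant. Hence the conditions that it tests, once seen, stay true until its SC. Each new $\mu_i$ lies between the old one and the current $I[i].e$.

During a successful DELIVER$(i)$, $O[i].k$ is constant. If the first test passes, then $i$ is owed from the read of $I'[j]$ until the SC. No round of the group is posted in that interval, so $s$ remains the content of $I'[j]$. The other tests therefore establish that $D'$ has answered the current round and that no earlier port of the group is owed. Since $i$ is owed, the increment preserves $O[i].k\le\mu_i$.

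The last inequality is preserved because our own client obeys (R). ∎

**Theorem 3.** *If $D'$ uses $S$ registers and its RUN takes $\tau$ steps, then the construction is a combiner of size $ng$ with $S+O(ng)$ registers, whose RUN takes $2\tau+O(g^2)$ steps.*

*Proof.* Obtain $\sigma$ from the log of $D'$ by replacing each round with its requests, in increasing order of ports. By Lemma 5, the rounds of a group enter the log in order, and each raises $\mu_i$ by at most one. So no request is skipped or repeated.

The factor that GATHER reads from $I[i]$ is the value of request $(i,\mu_i)$, or the initial value if $\mu_i=0$. Hence, after any prefix of the log of $D'$, element $j$ of its array is the product of group $G_j$ after the corresponding prefix of $\sigma$. This proves (C3).

Consider a successful DELIVER$(i)$ that answers a request $q$. By Lemma 5, the round containing $q$ has been answered by $D'$. So $q\in\sigma$, and $t.c$ accounts for all the other groups. While $l$ and $r$ are computed, the ports before $i$ have had their requests answered up to and including this round. The ports after $i$ have had exactly their requests from earlier rounds answered. Thus $(l,r)$ is the context of $q$ within its group. By (R), $I[i].x$ is still the value of $q$, so $z$ is also set correctly. This proves (C1).

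For (C2), fix a call of RUN. Let $e$ be the last round of the group whose GATHER began before this call, or 0 if there is none. The first `twice GATHER` contains a successful call that began later, so round $e$ has been posted by its end. After $D'$.RUN, that round has been answered by $D'$.

The loop then answers the requests of round $e$ one by one. Indeed, if such a request is still unanswered when the successful DELIVER for its port starts, then round $e$ is still current and all the tests pass.

Consequently, round $e+1$ has been posted by the end of the second `twice GATHER`, and its requests are answered in the same way. The GATHER that posted it began after RUN was called. So every request posted in the group before the call lies in a round numbered at most $e+1$.

Both commands take $O(g)$ steps, and the only new registers are $I$ and $O$. ∎

**Corollary 1.** *For every $N\ge2$ there is a combiner of size $N$ with $O(N)$ registers whose RUN takes $O(\log N)$ steps.*

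*Proof.* Let $g=\lceil\sqrt{\log_2N}\,\rceil$, and let $n=2^H\ge2$ be the least such power of two with $ng^4\ge N$. Then $H\le g^2$ and $ng^4\le\max(2N,2g^4)=O(N)$.

Apply Theorem 3 four times to the combiner of Theorem 2. The result has $O(nH^2+ng^4)=O(N)$ registers, and RUN takes $O(H+g^2)=O(\log N)$ steps. Surplus ports hold the identity and are never used. ∎

## 3. The Write-and-f-array

We use one combiner of size $N$. Writers to element $i$ compete to post a request at port $i$. A writer that loses twice borrows the context of another writer's request.

A writer that wins needs its own answer, which later requests may displace from $O[i]$. Each thread $p$ therefore has a mailbox $X[p]$, holding either a *ticket* $(i,e)$ or a context. Initially it holds a context. The register $I[i]$ gets an extra field $p$, initially any thread identifier, which names the thread that posted last.

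```
function NOTIFY(p)
    t ← X[p].LL()
    if t is a ticket (i, e) then
        s ← I[i].rd();  o ← O[i].rd()
        if s.p = p and s.e = e and o.k = e then X[p].SC(o.c)

function WRITE-AND-F(i, x)                   ▷ called by thread p
1   repeat 2 times:
2       s ← I[i].LL()
3       RUN(i);  NOTIFY(s.p)
4       repeat X[p].LL() until X[p].SC(ticket (i, s.e + 1))
5       if I[i].SC((s.e + 1, x, p)) then
6           RUN(i);  NOTIFY(p)
7           c ← X[p].rd();  return c[x]
8   c ← O[i].rd().c;  return c[x]
```

READ is the combiner's READ.

Rule (R) holds: if line 5 succeeds, then $I[i].e=s.e$ ever since line 2, and line 3 has ensured $O[i].k=s.e$. Line 4 takes at most two iterations, because other threads can only turn a ticket into a context.

**Lemma 6.** *Suppose that a call by thread $p$ posts the request $(i,e)$. Its ticket is replaced by the context of $(i,e)$ before $(i,e+1)$ is posted and before the call reaches line 7. Line 7 reads that context.*

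*Proof.* Thread $p$ places no further ticket before it returns. So the only possible change to $X[p]$ is made by a single NOTIFY that loaded this ticket. That NOTIFY stores a context read together with $O[i].k=e$, which is correct by (C1).

Consider a NOTIFY$(p)$ that runs entirely while $I[i].e=O[i].k=e$. If the ticket stays in place, all the tests pass and the SC removes it. So the ticket is gone when this NOTIFY ends.

A thread that posts $(i,e+1)$ has executed such a NOTIFY$(p)$ in line 3. If $(i,e+1)$ has not been posted when $p$ finishes line 6, then the NOTIFY in line 6 is such a call. ∎

**Theorem 4.** *The implementation serializes to the multi-writer write-and-f-array.*

*Proof.* A call that posts a request is serialized when that request enters the log, with ties broken in log order. This includes pending calls whose requests have entered the log. By (C1) and (C2), the point lies within the call's interval. A READ is serialized at its only step. By Lemma 6 and (C3), these calls return the correct values for this order.

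Now consider a call that returns in line 8. Both of its SCs on $I[i]$ failed, so two distinct requests were posted at port $i$ during the call. By (R), the first was answered before the second was posted. The context read in line 8 therefore belongs to a request $q$ that was posted after the call began. By (C1), $q$ entered the log before the call ended.

Serialize the call immediately before $q$. If several calls are assigned to the same $q$, order them arbitrarily. These calls change only element $i$, which does not affect the context of position $i$. So each of them returns the correct value. The request $q$ then overwrites element $i$, so no other result changes.

All remaining pending calls are omitted. ∎

By Corollary 1, write-and-f takes $O(\log N)$ steps, read takes one step, and there are $O(N+P)$ registers. In the single-writer version, the calls for one element never overlap and can all use the identifier $p=i$. Then $N$ mailboxes suffice and the memory is $O(N)$.

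## 4. Implementation

We now bound the register sizes, which completes the proof of Theorem 1. Each register holds a constant number of values, counters and identifiers, and at most $g=O(\sqrt{\log N})$ parity bits.

**CAS registers.** We use the usual simulation of LL/SC by sequence numbers. Each register also stores the number of successful SCs on it. LL is a read. SC is a CAS from the content that was read to the new content, with the sequence number increased by one. An execution with $M$ calls of write-and-f makes $O(M\log N)$ SCs, which bounds every counter. This proves Theorem 1(a).

**LL/SC registers.** A thread needs at most three outstanding LLs: one in WRITE-AND-F, one in REFRESH, and one in SAVE or ADVANCE. An LL in NOTIFY that is not followed by an SC is abandoned.

Let $Q=4\lambda n=O(N\log N)$, where $n$ and $\lambda$ are the parameters of the tree. Theorem 1(b) follows from the next lemma.

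**Lemma 7.** *The implementation remains correct if all request and batch numbers are stored modulo $Q$.*

*Proof.* These counters are only incremented, copied, reduced modulo divisors of $Q$, and tested for equality. Only the equality tests need attention.

Call an invocation of a command or of NOTIFY *stale* once an SC has succeeded on its register since its LL. A stale invocation cannot modify that register. It can affect other registers only by calling SAVE or ADVANCE, and our proofs allow any thread to call those at any time. The correctness proof therefore also covers a relaxed algorithm, with unbounded counters, in which the equality tests of stale invocations have arbitrary outcomes. Here LOOKUP counts as part of ADVANCE, and the claims about it are needed only while that ADVANCE is not stale.

We show that, in the relaxed algorithm, the two counters in any test by a non-stale invocation differ by less than $Q$. Induction on the steps then shows that every execution with modular counters is the reduction of an execution of the relaxed algorithm.

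- *REFRESH.* The two sides differ by at most one, by Lemma 2(a).
- *LOOKUP$(u,b)$.* The cursor is still at some $(q,h)$. If $q$ has not been posted, then $u$ is a leaf and $a_u=b-1$. Otherwise $R_u.e\ge b-1$, so Lemmas 2(a) and 4 give $b-2\le a_u<b+K_u$. By Lemma 3, every history counter of $u$ is then within $K_u+2<Q$ of $b$.
- *GATHER and DELIVER.* The two sides differ by at most one, by (1) for $D'$. In DELIVER, the test $t.k=s.e$ is reached only if the port is owed, and then $s$ is still current.
- *NOTIFY.* The ticket $(i,e)$ is still in place, and counters are tested only if $s.p=p$. We have $s.e\ge e-1$. While this ticket is in place, the only request that $p$ can post is $(i,e)$. Hence $s.e\in\{e-1,e\}$. If $s.e=e$, then $(i,e+1)$ has not been posted, by Lemma 6, so $o.k\in\{e-1,e\}$. ∎

**Corollary 2.** *Fetch-and-add modulo $2^\beta$ for $P\ge2$ threads has a deterministic wait-free implementation with $O(\log P)$ steps, $O(P)$ registers and a one-step read. It uses either CAS registers of $O(\beta+\log(P+M))$ bits, for at most $M$ operations, or LL/SC registers of $O(\beta+\log P)$ bits with three outstanding LLs.*

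*Proof.* As in [13], use a single-writer array with one element per thread and addition as $f$. A thread writes the sum of all its arguments so far, and subtracts its current argument from the result. ∎

## 5. Lower Bounds

Jayanti [9] proved that wait-free fetch-and-increment for $P$ threads needs $\Omega(\log P)$ steps when implemented from LL/SC, validate, move and swap, regardless of the number and size of the registers. A CAS register can be simulated from LL/SC in constant time [10], so the bound covers CAS as well. Fich, Hendler and Shavit [7] proved that a wait-free counter for $P$ threads, built from reads, writes and conditional primitives such as CAS, needs $\Omega(P)$ base objects.

Both bounds of Corollary 2 are therefore optimal. By the reduction in that corollary, write-and-f with addition needs $\Omega(\log N)$ steps when $P\ge N$.

The reduction uses one element per thread, so it does not justify the term $P$ in our memory bound when $P$ is much larger than $N$. We give a direct argument.

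**Theorem 5.** *Let $N,P,\beta\ge2$, and let $f$ be addition modulo $2^\beta$. Every deterministic wait-free multi-writer write-and-f-array built from CAS registers has at least*

$$\max\{N\beta,\ (P-1)(\beta-1)\}$$

*bits of shared memory. If its step complexity is $\tau$, this holds even when it has to support only $2N+P(\tau+2)$ calls of write-and-f.*

*Proof.* Let one thread fill the array. A second thread, which has taken no steps, can recover all the elements by calling read and then zeroing the elements one at a time. So the shared memory has at least $2^{N\beta}$ states.

For the second bound, take the array to be initially zero and put $\alpha_p=p\bmod2$. We build executions in phases $p=1,\dots,P-1$. At the start of phase $p$, thread $p$ invokes write-and-f$(0,\alpha_p)$. Only threads $p$ and $0$ take steps in this phase.

Let $W(y)$ denote an uninterrupted call of write-and-f$(1,y)$ by thread 0. Its result reveals the value of element 0, which we say it *sees*. Each phase will contain at least two such calls. The last will see $\alpha_p$, and all the others will see $\alpha_{p-1}$.

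This forces the call of $p$ to be serialized between the last two calls of thread 0 in its phase, in every extension of the execution. Indeed, by induction the earlier writes to element 0 are serialized before the last call of the previous phase, and the later writes have not yet been invoked.

To construct phase $p$, call a configuration in which thread 0 is idle *blind* if $W(y)$, started there, sees $\alpha_{p-1}$ for every $y$. The configuration at the start of the phase is blind, because $p$ has taken no step. A configuration in which $p$ has returned is not blind.

For a blind configuration $C$, let $C_y$ be the result of $W(y)$ followed by one step of $p$. As long as some $C_y$ is blind, move to it. After fewer than $\tau$ moves we reach a blind $C$ for which no $C_y$ is blind. For each $y$, choose $z_y$ such that $W(z_y)$, started in $C_y$, sees $\alpha_p$. The phase can now end with

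$$W(y),\quad\text{one step of }p,\quad W(z_y).$$

If that step of $p$ is a read or a failed CAS, omit it. Thread 0 cannot notice the omission. Thread $p$ then ends the phase in one of two local states determined by $C$: its state in $C$, or its state after the write or successful CAS. Hence at least $2^{\beta-1}$ values of $y$ leave $p$ in the same local state. Allow only these endings. In the ending for $y$, the call of $p$ must return $\alpha_p+y$.

We obtain at least $2^{(P-1)(\beta-1)}$ executions. Take two of them, and let $p$ be the first phase in which they differ. At the end of both, thread $p$ is in the same local state, yet it must return different values when run alone. So the two executions end with different contents of shared memory.

Each phase makes at most $\tau+2$ calls. ∎

Registers of $O(\beta)$ bits must therefore number $\Omega(N+P)$. Theorem 1(a) matches this whenever $\beta\ge\log_2(N+P+M)$.

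## 6. Extensions and Open Problems

Ellen and Woelfel [6] also treat *fetch-and-f*. This object stores a value $V$, and a call with argument $x$ replaces $V$ by $f(V,x)$ and returns the old value. Swap is the case $f(V,x)=x$. Our construction gives linear memory for these objects too.

**Theorem 6.** *For every associative $f$ and $P\ge2$, fetch-and-f has a deterministic wait-free implementation with $O(\log P)$ steps and $O(P)$ registers, of either kind described in Theorem 1 with $N=P$.*

*Proof.* We change the combiner so that it answers a request with $(\pi,1)$, where $\pi$ is the product of the values of its predecessors in the log.

In the tree, replace $y[0]$ and $y[1]$ by one field $y$, initially 1, which holds the product of the unsealed part of $\sigma_v$. Absorbing sets $w\gets(y,1)$ and then $y\gets y\cdot s.x$. Sealing sets $(x,y)\gets(y,1)$. Now $R_u.x$ is the product of the last sealed batch. Lemma 2(c) holds with $w_v(q)=(\pi_v(q),1)$, where $\pi_v(q)$ is the product of the predecessors of $q$ within its batch at $v$. The root never seals, so there this is the product of all predecessors.

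In a group, GATHER multiplies only the values of the ports whose parity bit changes, and records these ports in $g$ further bits. DELIVER takes $l$ to be the product of the fields $z$ of the recorded ports before $i$, and takes $r=1$. Then $t.c$ accounts for the earlier rounds in the log, and $l$ for the earlier requests of the same round.

No test in the algorithm depends on values, so the rest of the analysis is unchanged. Each thread runs the code of Section 3 on its own port, where line 5 always succeeds. It returns $V_0\pi$, where $V_0$ is the initial value. ∎

The constants in our bounds are large, since each of the four layers of groups doubles the cost of the layer below. We make no claim about practical speed. Two questions remain.

- Can a single tree, without layers of groups, attain the same bounds?
- The multi-writer construction relies on a losing write being overwritten. Are $O(\log(N+P))$ steps and $O(N+P)$ registers still enough if concurrent updates to one element accumulate instead?

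## References

[1] Afek Y., Attiya H., Dolev D., Gafni E., Merritt M., Shavit N. "Atomic snapshots of shared memory", Journal of the ACM 40, pp. 873–890 (1993).

[2] Afek Y., Dauber D., Touitou D. "Wait-free made fast", Proceedings of the 27th STOC, pp. 538–547 (1995).

[3] Afek Y., Weisberger E. "The instancy of snapshots and commuting objects", Journal of Algorithms 30, pp. 68–105 (1999).

[4] Chandra T. D., Jayanti P., Tan K. "A polylog time wait-free construction for closed objects", Proceedings of the 17th PODC, pp. 287–296 (1998).

[5] Ellen F., Ramachandran V., Woelfel P. "Efficient fetch-and-increment", Proceedings of DISC, LNCS 7611, pp. 16–30 (2012).

[6] Ellen F., Woelfel P. "An optimal implementation of fetch-and-increment", Proceedings of DISC, LNCS 8205, pp. 284–298 (2013).

[7] Fich F. E., Hendler D., Shavit N. "On the inherent weakness of conditional primitives", Distributed Computing 18, pp. 267–277 (2006).

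[8] Herlihy M., Wing J. "Linearizability: a correctness condition for concurrent objects", ACM TOPLAS 12, pp. 463–492 (1990).

[9] Jayanti P. "A time complexity lower bound for randomized implementations of some shared objects", Proceedings of the 17th PODC, pp. 201–210 (1998).

[10] Jayanti P. "A complete and constant time wait-free implementation of CAS from LL/SC and vice versa", Proceedings of DISC, LNCS 1499, pp. 216–230 (1998).

[11] Jayanti P. "f-arrays: implementation and applications", Proceedings of the 21st PODC, pp. 270–279 (2002).

[12] Moir M. "Practical implementations of non-blocking synchronization primitives", Proceedings of the 16th PODC, pp. 219–228 (1997). Describes the sequence-number simulation of LL/SC used in Section 4.

[13] Obryk R. "Write-and-f-array: implementation and an application", Master's thesis, Jagiellonian University (2013), arXiv:1407.6153.
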